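# Quantum learning advantage for Gaussian noise spectra under time-ordered probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential advantages of entanglement in learning bosonic displacement processes have been proved using specially constructed non-Gaussian signals. We ask what advantage remains for estimating the power spectrum of stationary Gaussian noise. We consider periodic records of $n$ single-mode time bins, spectra bounded below by $\nu\le1/4$ in units of the heterodyne noise, and worst-case relative error $\epsilon$. Entanglement-free schemes may be adaptive, non-Gaussian and of unlimited energy, but carry no quantum state between bins. For $\nu\ge n^{-1/4+c}$ with fixed $c>0$, we prove that heterodyne detection is optimal among these schemes, including the leading constant, as $n\to\infty$ and $\epsilon\to0$. Any amount of two-mode squeezing then gives a provable advantage. For $\nu\le n^{-1/4}$ and small $\epsilon$, the optimal entanglement-free cost is $n^{1/2+o(1)}\epsilon^{-2}$ samples, whereas sufficiently squeezed Bell measurements need $O(\epsilon^{-2})$. The hard signals are white noise with spectral notches on a Sidon set.

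---

A probe entangled with a quantum memory can reveal both quadratures of a displacement with less than vacuum noise. Oh *et al.* turned this into an exponential advantage for learning the characteristic function of a random displacement channel [1]. Liu *et al.* demonstrated the advantage with time-multiplexed squeezed light, and extended the lower bound to multi-time processes probed adaptively, one time bin after another [2]. Park and Oh obtained an exponential advantage for characteristic functions of specially constructed stationary signals [3].

The applications that motivate this work, such as dark matter searches and force sensing, usually concern the power spectrum of a Gaussian process. For this task the role of entanglement is less clear. Quantum limits have been derived for prescribed or energy-limited probes and unrestricted readout [4–7]. For lossless sensing of one quadrature, an ancilla is unnecessary [7]. Cotler, Danielson and Kannan showed that Bell measurements estimate a Gaussian covariance faster than heterodyne or fixed-angle homodyne detection [8]. That comparison leaves out other entanglement-free sensors, including grid states, which resolve both quadratures of a small displacement [9].

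Here we determine the sample complexity of spectrum estimation in the entanglement-free multi-time model of Ref. [2]. We find its leading constant in one regime and its value up to logarithmic factors in the other. To our knowledge, this gives the first unbounded entanglement advantage for Gaussian spectra that holds against time-ordered probes of arbitrary form and energy. It also separates the channel and multi-time models, which obey the same lower bound in Ref. [2].

*Context.*—One sample of the process applies displacements $\alpha_0,\dots,\alpha_{n-1}$ to successive time bins. Their discrete Fourier coefficients $a_j$ are independent circular Gaussians, with spectrum $S_j=\mathbb E|a_j|^2$. The learner is promised that $S_j\ge\nu$ and must estimate each $S_j$ with root-mean-square relative error $\epsilon$, errors being capped at one.

A *time-ordered* entanglement-free scheme prepares a fresh state for each bin and measures it before the next bin arrives. Both choices may depend on all earlier outcomes. Formal definitions are in Supplementary Material, Sec. IA.

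*Spectrum reconstruction.*—A Bell measurement on two-mode squeezed light returns $\alpha_t$ plus white noise of power $V=e^{-2r_{\rm eff}}$ [1,2]. Averaging the periodogram and subtracting $V$ solves the task with

$$N_{\rm Bell}=\left\lceil\epsilon^{-2}(1+V/\nu)^2\right\rceil \tag{1}$$

samples. Heterodyne detection of vacuum probes is the case $V=1$.

Squeezed homodyne detection also removes vacuum noise, but it folds the spectrum. With the local oscillator at frequency $l/2$, it measures $S_j+S_{l-j}$, so a loud image frequency masks a quiet one. We give an adaptive scheme that finds about $\sqrt n$ quiet frequencies, measures them one at a time, and folds every other frequency onto one of them. It uses $O(\epsilon^{-2}\sqrt n\ln^2n)$ samples however small $\nu$ is (Theorem 1).

*Provable quantum advantage.*—Our main result (Theorem 2) is that, for $\nu\le1/4$ and large $n$, every time-ordered entanglement-free scheme needs

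$$N\ge\frac{1-42\epsilon^{2/3}}{\epsilon^2}\left[\Big(1+\frac{C}{\ln n}\Big)\frac{\nu^2}{(1+\nu)^2}+\frac{C\ln^{31}n}{\sqrt n}\right]^{-1}, \tag{2}$$

where $C$ is universal. The resulting costs, as $n\to\infty$ and $\epsilon\to0$, are as follows.

| Scheme | $\epsilon^2N$ |
|---|---|
| Bell measurement in each bin | $(1+V/\nu)^2$ suffices |
| No ancilla; probe and readout span all bins | $5$ suffices |
| Time-ordered, entanglement-free, $\nu\ge n^{-1/4+c}$ | $(1+o(1))(1+1/\nu)^2$ is optimal |
| Time-ordered, entanglement-free, $\nu\le n^{-1/4}$ | $n^{1/2+o(1)}$ is optimal |

At fixed $\nu$, the familiar gain $(1+\nu)^2/(V+\nu)^2$ over heterodyne detection is therefore, asymptotically, a gain over every time-ordered entanglement-free scheme. For the 4.78 dB of Ref. [2], it approaches nine at small $\nu$. For $V\le\nu\le n^{-1/4}$, it is $n^{1/2+o(1)}$.

Equation (2) also holds when each bin contains any number $m$ of consecutive modes, prepared and measured jointly. The relevant size $n$ is thus the number of separately probed intervals in the record.

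The hard spectrum equals one except for notches on a Sidon set, a set whose pairwise sums are distinct. No fold can then match more than one pair of notches, and such sets can have size of order $\sqrt n$. The work lies in extending this observation to arbitrary measurements. A local limit theorem shows that the likelihood of the notch amplitudes is nearly Gaussian for every scheme. The Sidon property makes its covariance nearly isotropic at most notches, and the uncertainty principle bounds that covariance from below.

*Outlook.*—The logarithmic factor in Eq. (2) is not optimized and makes the bound uninformative at laboratory sizes. For Gaussian schemes without feed-forward inside a sample, Sec. III gives a finite-size bound. It shows a twofold advantage in Fisher information at the squeezing level of Ref. [2], with about 15,000 bins.

Our lower bound is a worst-case statement, and its notches are one frequency bin wide. It does not cover probes entangled across bins with local readout, which Ref. [3] treats for its own task. That model and the case of smooth spectra remain open.

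---

# Supplementary Material

## I. Theory

### A. Preliminaries

We use the $(m,n)$-mode setting of Ref. [2]. Modes are indexed by $\tau=mt+s$, where $0\le t<n$ labels the bin and $0\le s<m$. The constants $C$ and those in $O(\cdot)$ are universal. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, write $u\cdot v={\rm Re}\,u^\dagger v$, and set ${\rm Var}\,z=\mathbb E|z-\mathbb Ez|^2$.

**Definition 1** (Stationary Gaussian process). One sample of the process with spectrum $S$ applies $D(\alpha_\tau)$ to mode $\tau$, where

$$a_j=\frac1{\sqrt{mn}}\sum_\tau e^{-2\pi ij\tau/(mn)}\alpha_\tau,\qquad j\in\mathbb Z_{mn},$$

are independent, centered, circular Gaussians with $\mathbb E|a_j|^2=S_j$. Different samples are independent.

**Definition 2** (Time-ordered entanglement-free scheme). In each bin, the scheme prepares an arbitrary $m$-mode state and measures the displaced state with an arbitrary POVM. Both may depend on private randomness and on all earlier outcomes, from this or previous samples. Only classical information is kept.

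**Definition 3** (Spectrum learning). A scheme *$(\epsilon,\nu)$-learns* the spectrum with $N$ samples if its estimates satisfy

$$\mathbb E\min\{1,(\hat S_j/S_j-1)^2\}\le\epsilon^2$$

for every $j$ and every spectrum with $\min_jS_j\ge\nu$. Here $0<\epsilon<1$ and $\nu>0$.

### B. Learning the spectrum

**Theorem 1.** *Each of the following suffices to $(\epsilon,\nu)$-learn the spectrum.*

1. *$\lceil\epsilon^{-2}(1+V/\nu)^2\rceil$ samples, using Bell measurements with noise power $V$, or heterodyne detection with $V=1$.*
2. *$\lceil5\epsilon^{-2}\rceil$ samples without an ancilla, if probe and measurement may span a whole sample.*
3. *For $m=1$ and $n\ge2$, $C\epsilon^{-2}\sqrt n\ln^2n$ samples, using a time-ordered scheme with homodyne detection and single-mode squeezing $e^{-2r}\le\nu$.*

*Proof.* (1) The $j$th Fourier coefficient of the data is circular Gaussian with power $S_j+V$. Its squared modulus has variance $(S_j+V)^2$.

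(2) Squeeze each Fourier mode with $e^{-2r}\le\nu$ and measure its squeezed quadrature. The outcome is a real Gaussian of variance $2S_j+e^{-2r}$. Its square gives an unbiased estimate of $S_j$ with relative variance at most $9/2$.

(3) In *setting* $l\in\{0,\dots,n-1\}$, squeeze and measure bin $t$ at angle $\pi lt/n$. The outcome is $2{\rm Re}(e^{-i\pi lt/n}\alpha_t)$ plus noise of variance $e^{-2r}$. Multiply it by $e^{i\pi lt/n}$ and take the Fourier transform. Coefficient $j$ is then $a_j+\bar a_{l-j}$ plus noise. It is Gaussian with mean square $S_j+S_{l-j}+e^{-2r}$, also when $l\equiv2j$.

Hence $T$ samples give unbiased estimates of all the pair sums $S_j+S_{l-j}$, with relative variance $O(1/T)$. By chi-squared tail bounds, each has relative error at most $1/200$, except with probability $2e^{-T/C}$. The setting $2j\bmod n$ measures $S_j$ alone.

Let $q=\lceil\sqrt n\rceil$ and $L=\lceil C\ln(n/\epsilon)\rceil$, and let $\sigma$ be the $q$th smallest entry of $S$. Say that a list of settings *covers* a set $B$ if it pairs every $j$ with a member of $B$. When $|B|=q$, a list of $u$ random settings fails to cover $B$ with probability at most $ne^{-u/\sqrt n}$. For large $C$, the statements in the first two rounds below therefore all hold, except with probability $\epsilon^2/2$.

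*Round 1.* Use $qL$ random settings, with $L$ samples each. They cover the $q$ quietest frequencies. The smallest estimated pair sum $U_j$ involving $j$ thus satisfies

$$S_j/2\le U_j\le2(S_j+\sigma).$$

Let $B$ consist of the $q$ frequencies with smallest $U_j$. At least $q$ frequencies have $U_j\le4\sigma$, so $S_b\le8\sigma$ for all $b\in B$.

*Round 2.* Choose $O(\sqrt n\ln n)$ settings that cover $B$, and add the settings $2b$ for $b\in B$. Use $L$ samples for each. For every $j$, subtract the estimate of its partner's power from the estimated pair sum. The result $S_j'$ obeys $|S_j'-S_j|\le(S_j+\sigma)/10$.

Let $B'$ consist of the $q$ frequencies with smallest $S'_j$. If $S_j<\sigma/2$ then $S_j'<0.65\sigma$, while if $S_j\ge\sigma$ then $S_j'\ge0.8\sigma$. Fewer than $q$ frequencies have $S_j<\sigma$. Hence $S_j\ge\sigma/2$ for all $j\notin B'$.

*Round 3.* Repeat the settings of Round 2, together with the settings $2b$ for $b\in B'$, using $T=\lceil C/\epsilon^2\rceil$ fresh samples each. Use the direct estimate on $B'$ and the subtraction elsewhere. Every estimate is unbiased with variance $O(S_j^2/T)$, which is at most $\epsilon^2S_j^2/2$ for large $C$.

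The total cost is $O(\sqrt nL^2+\epsilon^{-2}\sqrt n\ln n)=O(\epsilon^{-2}\sqrt n\ln^2n)$. ∎

### C. Lower bound on sample complexity

**Theorem 2.** *There are universal constants $C,n_0$ with the following property. Let $m\ge1$, $n\ge n_0$ and $0<\nu\le1/4$. Any time-ordered entanglement-free scheme that $(\epsilon,\nu)$-learns the spectrum with $N$ samples satisfies Eq. (2). This remains true under the additional promise $\max_jS_j\le1$.*

We prove this using a restricted family, which may be announced to the learner. Put

$$M=\ln n,\qquad k=\lfloor\sqrt n/M^{11}\rfloor .$$

Fix a set $Q$ of $k$ integers in $[0,n/2)$ whose sums $j+j'$, with $j\le j'$, are distinct. For example, take a prime $p\in[k,2k]$ and the numbers $2pu+(u^2\bmod p)$ for $0\le u<k$ [10]. The sums are also distinct modulo $n$, and so are the nonzero differences.

**Definition 4** (Notched process). A notched process has $S_j\in[\nu,2\nu]$ for $j\in Q$, and $S_j=1$ otherwise.

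**Theorem 3.** *Let $n\ge n_0$ and $k^{-1/2}\le\nu\le1/4$. Apply any time-ordered entanglement-free scheme to one sample of a notched process. Let $I_j$ be the Fisher information of its outcomes about $S_j$. Then*

$$\frac1k\sum_{j\in Q}I_j\le\bar I:=\frac1{(1+\nu)^2}+\frac CM+\frac{CM^{20}}{k\nu^2}. \tag{S1}$$

*Proof of Theorem 2, given Theorem 3.* As in Ref. [11], we combine a bound on total Fisher information with the van Trees inequality [12]. For a smooth prior vanishing at the endpoints of its interval, this inequality bounds the Bayes mean-square error below by $1/(\mathbb EI+I_{\rm prior})$. It applies here because every likelihood is a conditional expectation of a Gaussian likelihood.

Suppose first that $\nu\ge k^{-1/2}$, and let $\eta=\epsilon^{2/3}$. Draw the notch levels independently from $[\nu,(1+\eta)\nu]$, with density proportional to $\sin^2[\pi(S_j-\nu)/(\eta\nu)]$. Then $I_{\rm prior}=4\pi^2/(\eta\nu)^2$.

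The scores of successive samples are martingale differences, so their informations add. Equation (S1) holds conditionally on every history. Some $j\in Q$ therefore has prior-averaged information at most $N\bar I$.

Project $\hat S_j$ onto the prior interval. By Definition 3, its mean-square error is then at most $(1+\eta)^2\nu^2\epsilon^2$. The van Trees inequality gives

$$N\nu^2\bar I\ge\frac1{(1+\eta)^2\epsilon^2}-\frac{4\pi^2}{\eta^2}\ge\frac{1-42\epsilon^{2/3}}{\epsilon^2},$$

which implies Eq. (2).

If $\nu<k^{-1/2}$, run the same argument with the floor $k^{-1/2}$. The left side becomes $N\cdot O(M^{31}/\sqrt n)$, and Eq. (2) again follows. ∎

Even exact knowledge of the displacements gives information only $S_j^{-2}$ per sample. The same argument thus shows that every scheme needs $\Omega(\epsilon^{-2})$ samples for small $\epsilon$. By Theorem 1, no quantum resource can give an advantage larger than $O(\sqrt n\ln^2n)$ for this task when $m=1$.

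## II. Proof of the information bound

We now prove Theorem 3. A quantity is *negligible* if it is smaller than every fixed power of $1/n$, uniformly over schemes and admissible parameters.

Let $x_t=\sqrt2(\alpha_{mt},\dots,\alpha_{mt+m-1})$. Under the law $P$ with flat spectrum $S\equiv1$, the $x_t$ are independent standard normal vectors in $\mathbb R^{2m}$. The notch amplitudes $(\sqrt2a_j)_{j\in Q}$ form a vector $Ax=\sum_tA_tx_t\in\mathbb R^{2k}$, where

$$(A_tz)_j=\frac{e^{-2\pi ijt/n}}{\sqrt n}\,\ell_j(z),\qquad \ell_j(z)=\frac1{\sqrt m}\sum_{s<m}e^{-2\pi ijs/(mn)}z_s .$$

### A. Uncertainty and the Sidon property

The first lemma is the only quantum input. It uses beam-splitter positivity in the manner of Refs. [1,2].

**Lemma 1.** *Let $x$ be standard normal in $\mathbb R^{2m}$, and let $o$ be the outcome of any measurement on any $m$-mode state displaced by $x/\sqrt2$. Let $\ell$ be a complex-linear functional of norm one. Almost surely, $\mathbb E[|\ell(x)-c|^2\mid o]\ge1$ for all $c\in\mathbb C$.*

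*Proof.* After a passive change of modes, $\ell(x)=\sqrt2\alpha_1$. It suffices to prove, for each $c$ and each measurement effect $\Pi$, that

$$\int d^{2m}\alpha\,(|\sqrt2\alpha_1-c|^2-1)\,e^{-|\alpha|^2}\,{\rm Tr}[\Pi D(\alpha)\rho D^\dagger(\alpha)]\ge0 .$$

Approximating $\Pi$ from below, we may assume it has finite rank.

The trace is the cross-correlation of two Wigner functions. It is therefore a positive multiple of $W_\omega(\alpha/\sqrt2)$, where $\omega\ge0$ is the operator in the difference ports when $\Pi\otimes\rho$ passes through balanced beam splitters.

The vector $|\phi\rangle=|1,0,\dots,0\rangle-\bar c\,|0,\dots,0\rangle$ has Wigner function

$$W_\phi(u)=(2/\pi)^m(|2u_1-c|^2-1)e^{-2|u|^2}.$$

The integral is thus a positive multiple of $\int W_\phi W_\omega$, and hence of $\langle\phi|\omega|\phi\rangle\ge0$. ∎

To treat all $m$ at once, define

$$e_p(z)=\frac{2^{-p}}{\sqrt m}\sum_{s<m}(s/m)^pz_s,\qquad \|z\|^2=\sum_{p\ge0}|e_p(z)|^2 .$$

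For $m=1$, we simply have $\ell_j(z)=z$ and $\|z\|=|z|$. In general, Taylor expansion gives $\ell_j=\sum_pd_{jp}e_p$, where

$$d_{jp}=\frac{(-4\pi ij/n)^p}{p!},\qquad |d_{jp}|\le d_p:=\frac{(2\pi)^p}{p!}\quad(j\in Q).$$

In particular, $|\ell_j(z)|\le C\|z\|$.

**Lemma 2.** *(a) For every $v\in\mathbb R^{2k}$ there are numbers $w_t(v)\ge0$ such that*

$$|v\cdot A_tz|\le w_t(v)\|z\|,\qquad\sum_tw_t(v)^4\le C|v|^4/n .$$

*(b) Let $z_t$ be independent random vectors with $\|z_t\|\le M$. The covariance matrix of $Z=\sum_tA_tz_t$ is $\bigoplus_jc_jI_2+E$, where*

$$c_j=\frac1{2n}\sum_t{\rm Var}\,\ell_j(z_t),\qquad\|E\|_F\le CM^2 .$$

*Proof.* (a) Take $w_t=\sum_p|u_p(t)|$, with $u_p(t)=n^{-1/2}\sum_j\bar v_jd_{jp}e^{-2\pi ijt/n}$. In the expansion of $\sum_t|u_p(t)|^4$, only quadruples with $j_1+j_2\equiv j_3+j_4$ survive. These have $\{j_1,j_2\}=\{j_3,j_4\}$, so the sum is at most $2d_p^4|v|^4/n$. This is the classical fourth-moment bound for such sets [13]. Minkowski's inequality over $p$ gives the claim.

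(b) Center the $z_t$. In terms of complex second moments,

$$2\|E\|_F^2=\sum_{j\ne j'}|\mathbb EZ_j\bar Z_{j'}|^2+\sum_{j,j'}|\mathbb EZ_jZ_{j'}|^2. \tag{S2}$$

Let $f_{pq}(t)=\mathbb E\,e_p(z_t)\overline{e_q(z_t)}$, and let $\hat f_{pq}(l)=n^{-1}\sum_tf_{pq}(t)e^{-2\pi ilt/n}$. Then

$$\mathbb EZ_j\bar Z_{j'}=\sum_{p,q}d_{jp}\bar d_{j'q}\,\hat f_{pq}(j-j').$$

Since $|f_{pq}|\le M^2$, Parseval's identity gives $\sum_l|\hat f_{pq}(l)|^2\le M^4$. Each nonzero difference occurs at most once, so Minkowski's inequality bounds the first sum in Eq. (S2) by $CM^4$. The second sum is treated in the same way, with each value of $j+j'$ occurring at most twice. ∎

### B. The likelihood of a record

After the sample ends, append to the outcomes one flag per bin, recording whether $\|x_t\|>M$. This can only increase the Fisher information. Call the enlarged record $o$.

The probability of a record given $x$ is a product over bins, and its $t$th factor depends on $x$ only through $x_t$. Therefore, *under $P$, the $x_t$ remain independent given $o$*. This holds for adaptive schemes as well.

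Write $P_S$ and $\mathbb E_S$ for the notched law and its expectation. Set

$$\theta_j=\frac{S_j}{1-S_j}\in[\nu,1],\qquad\Theta=\bigoplus_{j\in Q}\theta_jI_2 ,$$

and let $g_\Theta$ be the density of $\mathcal N(0,\Theta)$. Comparing Gaussian densities gives

$$\frac{dP_S}{dP}=\frac{g_\Theta(Ax)}{g_{I+\Theta}(0)}\le\nu^{-k}. \tag{S3}$$

Define $F_o(y)=\mathbb E_P[g_\Theta(y-Ax)\mid o]$. The likelihood ratio of the record is $R(o)=F_o(0)/g_{I+\Theta}(0)$. Since $\mathbb E_PF_o(y)=g_{I+\Theta}(y)$, we have the exact identity

$$\mathbb E_S\frac{F_o(y)}{F_o(0)}=\exp\!\big[-\tfrac12y^T(I+\Theta)^{-1}y\big]. \tag{S4}$$

By the heat equation, the score for $\theta_j$ is

$$s_j=\partial_{\theta_j}\ln R=\frac{\nabla_j^2F_o(0)}{2F_o(0)}+\frac1{1+\theta_j}, \tag{S5}$$

where $\nabla_j$ acts on the two coordinates of notch $j$.

This score is a conditional expectation of the score of $x$. Hence $\mathbb E_Ss_j=0$ and $\mathbb E_Ss_j^4=O(\nu^{-4})=O(n)$. Events of negligible probability thus contribute negligibly to $\mathbb E_Ss_j^2$.

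Let $\mu_t$ be the $P$-conditional mean of $\|x_t\|^2\,\mathbf 1[\|x_t\|>M]$, given the outcomes up to bin $t$ without their flags. Call a record *good* if

1. no flag is raised;
2. $\sum_t\min(1,\mu_t)\le n^{2/3}$;
3. $R(o)\ge e^{-k}$.

Each condition fails with negligible $P_S$-probability.

For the first, $x_t$ is centered Gaussian with $\mathbb E\|x_t\|^2\le8/3$ under both laws. Diagonalizing the quadratic form and applying Jensen's inequality gives $\mathbb Ee^{\|x_t\|^2/8}\le\sqrt3$. The failure probability is at most $2ne^{-M^2/8}$.

For the second, the same tail bound shows that, under $P$, the mean of $\mu_t$ given earlier outcomes is at most $1/n$. Thus $\mathbb E_P\exp\sum_t\min(1,\mu_t)\le(1+2/n)^n\le e^2$. By Eq. (S3), the failure probability is at most $\nu^{-k}e^{2-n^{2/3}}$.

For the third, $P_S[R<e^{-k}]\le e^{-k}$ by the definition of $R$.

Now fix a good record. Apply Lemma 1 to bin $t$, taking $c$ to be the mean of $\ell_j(x_t)$ given $o$, so that $|c|\le CM$. The region $\|x_t\|>M$ contributes at most $C\mu_t$ to the expectation in that lemma. Hence ${\rm Var}_P(\ell_j(x_t)\mid o)\ge1-C\min(1,\mu_t)$, and

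$$\frac1{2n}\sum_t{\rm Var}_P(\ell_j(x_t)\mid o)\ge\frac12-O(n^{-1/3}). \tag{S6}$$

### C. Tilting

Given $o$, the function $F_o$ is the density under $P$ of $Y=Ax+\xi$, with independent $\xi\sim\mathcal N(0,\Theta)$. The point $y=0$ may lie far in its tail, so we use the saddle-point method [14].

The function $\psi(h)=\ln\mathbb E_P[e^{h\cdot Y}\mid o]$ has Hessian at least $\nu I$. Let $h$ be its minimizer, and put

$$\tilde F(y)=e^{h\cdot y-\psi(h)}F_o(y). \tag{S7}$$

Write $\tilde{\mathbb E}$ for the tilted expectation. Under the tilt, $Y$ has mean zero. Its summands remain independent, $\|x_t\|\le M$ still holds, and $\xi$ is Gaussian with covariance $\Theta$.

In particular $\tilde F(0)\le g_\Theta(0)$, so condition 3 gives $e^{\psi(h)}\ge e^{-k}\nu^k$. Strong convexity gives $\nu|h|^2/2\le-\psi(h)$. Since $\nu\ge k^{-1/2}$, it follows that $|h|^2\le n^{3/4}$.

Along the tilts $\lambda h$, for $0\le\lambda\le1$, the derivative of ${\rm Var}\,\ell_j(x_t)$ is a third central moment of size $O(M^3w_t(h))$. Lemma 2(a) and Hölder's inequality give

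$$\frac1n\sum_tw_t(h)\le\frac{C|h|}{\sqrt n}\le Cn^{-1/8}.$$

Apply Lemma 2(b) to the tilted variables. By Eq. (S6), its coefficients satisfy

$$c_j\ge\tfrac12-M^{-3}. \tag{S8}$$

Let $\Sigma$ be the inverse of the tilted covariance of $Y$, and let $\Sigma_0=\bigoplus_j(c_j+\theta_j)^{-1}I_2$. Then

$$\Sigma^{-1}=\Sigma_0^{-1}+E,\qquad\nu I\preceq\Sigma^{-1}\preceq CM^2I,\qquad\Sigma_0\preceq3I .$$

The identity $\Sigma-\Sigma_0=-\Sigma E\Sigma_0$ yields

$$\|\Sigma-\Sigma_0\|_F=O(M^2/\nu),\qquad{\rm Tr}\,\Sigma\le6k+O(\sqrt k\,M^2/\nu)=O(M^2k). \tag{S9}$$

### D. A local limit theorem

The regime $k^2\ll n$ is familiar from central limit theorems in growing dimension [15]. Here we need a local version that allows lattice-valued summands and nearly singular covariances.

**Lemma 3.** *Let $K_j=\frac12{\rm Tr}\,\Sigma_{jj}$, where $\Sigma_{jj}$ is the $2\times2$ block of notch $j$. For every good record, uniformly in $y$,*

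$$\begin{aligned}
\tilde F(y)/\tilde F(0)&=e^{-y^T\Sigma y/2}+O(M^{-7}),\\
|\nabla_j\tilde F(0)|/\tilde F(0)&=O\big(M^{-7}\sqrt{1+K_j}\big),\\
\nabla_j^2\tilde F(0)/\tilde F(0)&=-2K_j+O\big(M^{-7}(1+K_j)\big).
\end{aligned}$$

*Proof.* Put $X_t(v)=v\cdot A_t(x_t-\tilde{\mathbb E}x_t)$ and $T_p(v)=\sum_t\tilde{\mathbb E}X_t^p$. Lemma 2(a) gives $T_4(v)\le CM^4|v|^4/n$.

The characteristic function of $Y$ is $W(v)e^{-v^T\Sigma^{-1}v/2}$, where

$$W(v)=\prod_te^{\tilde{\mathbb E}X_t^2/2}\,\tilde{\mathbb E}e^{iX_t}.$$

By Fourier inversion, $\tilde F(y)$ is proportional to $\mathbb E_v[W(v)e^{-iv\cdot y}]$ with $v\sim\mathcal N(0,\Sigma)$. We compare $W$ with $1$ in three regions, separated by $\rho_1=\sqrt n/M^3$ and $\rho_2=n\nu/M^5$.

*Region $|v|^2\le\rho_1$.* Here $T_4=O(M^{-2})$. Taylor expansion gives $\ln W=-iT_3/6+O(T_4)$, so $|W-1|^2\le C(T_3^2+T_4)$.

For all $u$ and $v$, Cauchy–Schwarz gives

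$$|u\cdot\nabla T_3(v)|=3\Big|\sum_t\tilde{\mathbb E}\,X_t(v)^2X_t(u)\Big|\le3\sqrt{T_4(v)\;u^T\Sigma^{-1}u}.$$

Thus $\nabla T_3^T\Sigma\nabla T_3\le9T_4$. Since $T_3$ is odd, the Gaussian Poincaré inequality gives $\mathbb E_vT_3^2\le9\,\mathbb E_vT_4$. By Eq. (S9), this region contributes to $\mathbb E_v|W-1|^2$ at most

$$CM^4({\rm Tr}\,\Sigma)^2/n=O(M^8k^2/n)=O(M^{-14}).$$

*Region $\rho_1<|v|^2\le\rho_2$.* For a centered variable $X$ and an independent copy $X'$,

$$|\mathbb Ee^{iX}|^2=\mathbb E\cos(X-X')\le1-\mathbb EX^2+\mathbb EX^4 .$$

Hence $|W|^2\le e^{T_4}\le e^{\nu|v|^2/8}$ in this region. Because $\nu\Sigma\preceq I$, we have $\mathbb E_ve^{\nu|v|^2/4}\le e^{\nu{\rm Tr}\Sigma/2}$. The contribution to $\mathbb E_v|W-1|^2$ is therefore at most $4e^{\nu{\rm Tr}\Sigma/2-\nu\rho_1/8}$. This is negligible, since ${\rm Tr}\,\Sigma=o(\rho_1)$ and $\nu\rho_1\ge n^{1/4}/M^3$.

*Region $|v|^2>\rho_2$.* The characteristic function and its Gaussian approximation both have modulus at most $e^{-\nu|v|^2/2}$. The normalizing integral of the Gaussian is at least $(CM^2)^{-k}$. The contribution to $\mathbb E_v[|W-1|(1+|v|^2)]$ is thus at most $e^{O(kM)-\nu\rho_2/4}$. This is negligible, since $\nu\rho_2\ge n/(kM^5)\ge kM^{17}$.

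Finally, replace $W$ by $1$ in the inversion formula and in its first two derivatives. In the first two regions, bound the errors by Cauchy–Schwarz, using $\mathbb E_v|v_j|^2=2K_j$ and $\mathbb E_v|v_j|^4\le12K_j^2$. ∎

Put $H_j=|h_j|^2/2$. Equations (S5) and (S7) and Lemma 3 give, on good records,

$$s_j=H_j-K_j+\frac1{1+\theta_j}+O\big(M^{-7}(1+H_j+K_j)\big). \tag{S10}$$

### E. The second moment of the score

It remains to control $H_j$, whose law depends on the adaptive scheme. Equation (S4) provides this control.

*A tail bound.* Let $K$ be a power of two in $[1,2/\nu]$. Take $y$ along one of the four coordinate directions of notch $j$, with $|y|=K^{-1/2}$. On good records with $K_j\le K$, Lemma 3 gives $F_o(y)/F_o(0)\ge e^{-h\cdot y}/3$. Equation (S4) and Markov's inequality imply

$$P_S[\text{good},\ K_j\le K,\ H_j>M^4K]\le12e^{-M^2}.$$

We always have $K_j\le1/\nu$. At negligible cost in probability, we may therefore add to the definition of a good record that $H_j\le2M^4(1+K_j)$ for all $j$. Then $|s_j|=O(M^4(1+K_j))$ on good records.

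*Exceptional notches.* Let $\delta_j=\|(\Sigma-\Sigma_0)_{jj}\|_F$. Let $\mathcal R_j$ be the event that the record is good and $\delta_j\le M^{-3}$. Define

$$b_j=\mathbb E_S\big[(1+s_j^2)\,\mathbf 1_{\mathcal R_j^c}\big].$$

On a good record outside $\mathcal R_j$, we have $1+K_j\le4+\delta_j\le5M^3\delta_j$, so $1+s_j^2=O(M^{14}\delta_j^2)$. Equation (S9) then gives

$$\sum_{j\in Q}b_j=O(M^{18}/\nu^2). \tag{S11}$$

*The remaining notches.* Fix $j$, write $H=H_j$ and $\langle f\rangle=\mathbb E_S[f\mathbf 1_{\mathcal R_j}]$, and set

$$J=\frac1{c_j+\theta_j}-\frac1{1+\theta_j},\qquad J_*=\frac1{1/2+\theta_j}-\frac1{1+\theta_j}=\frac{(1-S_j)^2}{1+S_j}.$$

On $\mathcal R_j$, Eqs. (S8) and (S10) give

$$|J|\le3,\qquad J\le J_*+O(M^{-3}),\qquad s_j=H-J+O(M^{-3}).$$

Since $\mathbb E_Ss_j=0$, we also have

$$\langle1\rangle\ge1-b_j,\qquad\langle H-J\rangle=O(b_j+M^{-3}). \tag{S12}$$

Take $y$ in the plane of notch $j$, with $|y|^2=2u\le2$. Restrict the nonnegative integrand of Eq. (S4) to $\mathcal R_j$, apply Lemma 3, and average over the direction of $y$. The average of $e^{-h\cdot y}$ is $\sum_p(Hu)^p/(p!)^2$, so

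$$\big\langle(1+Hu+H^2u^2/4)\,e^{-Ju}\big\rangle\le1+O(M^{-3}).$$

The choice $u=1$ shows that $\langle H^2\rangle=O(1)$. Expanding at $u=1/M$ then gives

$$\langle1\rangle+\frac{\langle H-J\rangle}M+\frac{\langle H^2-4HJ+2J^2\rangle}{4M^2}\le1+O(M^{-3}).$$

With Eq. (S12), this implies

$$\langle H^2-4HJ+2J^2\rangle\le C(M^{-1}+M^2b_j). \tag{S13}$$

Because $H\ge0$ and $J\le J_*+O(M^{-3})$, on $\mathcal R_j$ we have

$$(H-J)^2\le(H^2-4HJ+2J^2)+2J_*(H-J)+J_*^2+O(M^{-3}H).$$

Taking expectations and using Eqs. (S12) and (S13), we obtain

$$\mathbb E_Ss_j^2\le J_*^2+C(M^{-1}+M^2b_j).$$

Finally, $d\theta_j/dS_j=(1-S_j)^{-2}\le4$, so

$$I_j\le\frac1{(1+S_j)^2}+C(M^{-1}+M^2b_j).$$

Averaging over $j\in Q$ and using Eq. (S11) proves Theorem 3. ∎

## III. A finite-size bound for Gaussian schemes

For a smaller class of schemes, the same mechanism gives a bound with no asymptotics.

**Theorem 4.** *Let $m=1$, and let $Q\subset\mathbb Z_n$ have $k$ elements and distinct nonzero differences. Let $S_j=\nu\in(0,1)$ on $Q$ and $S_j=1$ elsewhere. Suppose each bin uses a single-mode Gaussian probe and a Gaussian measurement, all chosen before the sample begins. Then the Fisher informations of one sample satisfy*

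$$\frac1k\sum_{j\in Q}\nu^2I_j\le\left(\frac{\nu+\sqrt{2/k}}{1+\nu}\right)^2 .$$

*Proof.* Use the notation of Sec. II without flags. Under $P$, the posterior of $x_t$ is Gaussian with a fixed covariance $C_t$. Lemma 1 gives ${\rm Tr}\,C_t\ge1$.

Now $F_o(y)/F_o(0)=e^{-h\cdot y-y^T\Sigma y/2}$ exactly, with $\Sigma$ independent of the record. By Eq. (S4), $h$ is centered Gaussian under $P_S$, with covariance $\Gamma=\Sigma-(I+\Theta)^{-1}\succeq0$. Equation (S5) gives $\mathbb E_Ss_j^2=\frac12\|\Gamma_{jj}\|_F^2$.

Replacing each $C_t$ by $C_t/{\rm Tr}\,C_t$ increases $\Gamma$, and hence these norms. We may thus assume ${\rm Tr}\,C_t=1$. Then $c_j=1/2$, the first sum in Eq. (S2) vanishes, and Parseval's identity gives $\|E\|_F\le1$. With $\theta=\nu/(1-\nu)$, the triangle inequality yields

$$\Big(\sum_j\mathbb E_Ss_j^2\Big)^{1/2}\le\sqrt k\,J_*+\frac{\|\Sigma-\Sigma_0\|_F}{\sqrt2}\le\sqrt k\,J_*+\frac1{\sqrt2\,\theta(1/2+\theta)}.$$

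Multiplying by $\nu(1-\nu)^{-2}k^{-1/2}$ and squaring gives the claim. ∎

Singer's construction provides such a set with $n=q^2+q+1$ and $k=q+1$ for every prime power $q$ [16]. The choice $q=121$ gives $n=14763$, within the 15,000 modes per measurement cycle reported in Ref. [2]. At $\nu=1/4$, Theorem 4 bounds the average of $\nu^2I_j$ by $0.092$. Bell measurements with 4.78 dB of squeezing give $\nu^2/(\nu+V)^2>0.184$ at every notch.
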